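# What is lost by smoothing longitudinal profiles before clustering them

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unbalanced longitudinal profiles are often clustered by fitting a penalized B-spline to each subject and grouping the coefficient vectors. We determine the cost of the first step. We assume a fixed number of continuous subgroup curves, independent Gaussian errors with variance $\sigma^2$, independent random visit times, a light roughness penalty, and a number of knots that grows, but more slowly than the number of visits. We obtain in closed form the best misclassification exponent available from the coefficients. For a pair of subgroups, it equals the exponent of the raw data if and only if the two curves are never more than $2\sigma$ apart, and it is always below $\log 2$. Hence no method based on the coefficients recovers all $n$ memberships from $\log_2 n$ visits per subject, however small $\sigma$ is. A kernel rule attains the exponent when the number of subgroups, $\sigma$ and the design density are given. K-means and Gaussian mixtures do not: with $O(\log n)$ visits, every rule with polynomial boundaries of bounded degree misclassifies $n^{1-o(1)}$ subjects. We also treat fixed knots, very many knots, and missed appointments.

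**Keywords and phrases:** B-spline, Chernoff information, exact recovery, large deviations, longitudinal data, unbalanced design.

## 1. Introduction

In clinical follow-up and time-course experiments, subjects are seldom measured at the same times. Their records therefore cannot be passed directly to a multivariate clustering algorithm. A common remedy is to fit a spline to each subject and cluster the coefficient vectors [1].

Zhu and Qu [19] propose instead to fit all subjects together, with a penalty on pairwise differences of the coefficients. In their simulations this clearly outperforms K-means and Gaussian mixtures applied to the subject-wise coefficients. They also observe that one knot separates their subgroups as well as three. Their theory, however, gives the joint fit the same rate as the subject-wise fit, and so does not account for the comparison. This raises a question. Do the two-stage methods fail because of the algorithm in the second stage, or because the first stage has already discarded information that no algorithm can restore?

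Several lines of work bear on this question. For estimating means and covariances from densely observed curves, smoothing first is known to be asymptotically harmless [10, 18]. For sparse curves, [11] advocates modeling the measurements directly. The effect of the bandwidth on centroid and quadratic classifiers of smoothed curves is analyzed in [4]. Closest to our question is [17], which clusters unit-level estimates of fixed dimension in panel data. It shows by simulation that ignoring their individual covariance matrices can be costly. For a method that uses these matrices, it proves exact recovery when the number of periods is of larger order than $\log n$.

For clustering raw data, sharp results are available. The optimal error in a mixture is governed by the Chernoff information [5] between its components [8], and the exact recovery threshold for two Gaussian components is known [16]. In [12] such thresholds are obtained for branching longitudinal data, through a sufficient summary that requires the shape of the signal to be known. These results do not evaluate the information in a fitted spline, whose law under a random design is not Gaussian. To our knowledge, neither this quantity nor a gap between it and the raw-data limit has been established.

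In this paper, we show that both stages lose information, and we find each loss exactly on the exponential scale. We work with Gaussian errors, random visit times, light penalization, and knots that grow more slowly than the number $r$ of visits. Let $a(x)$ be the gap between two subgroup curves in units of $\sigma$, and let $\mu$ be the law of a visit time. The smallest error probability decays like $\rho^r$, where

$$
\rho=\int e^{-a(x)^2/8}\,d\mu(x)\quad\text{for the raw data},\qquad
\rho=\int \max_{t}\frac{e^{-t^2/2}+e^{-(t-a(x))^2/2}}{2}\,d\mu(x)\quad\text{for the fitted spline}.
$$

The first integrand is proportional to the height of an equal two-component normal mixture at its midpoint. The second is proportional to its height at the mode. Smoothing first is therefore free exactly when this mixture is unimodal at every time. The second integrand also exceeds $1/2$, which puts a ceiling on what the coefficients can achieve at any noise level. In addition, K-means and Gaussian mixtures on the coefficients lose the whole exponent, even when the first stage has lost nothing.

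Section 2 describes the model. Section 3 gives a clustering rule and the main results. Section 4 evaluates them for two of the curves used in [19], and Section 5 discusses their limits. All proofs are in the appendix.

## 2. A subject-wise model with random visit times

Subject $i$ $(i=1,\dots,n)$ has an unobserved label $z_i\in\{1,\dots,K\}$ and responses

$$
y_{ij}=f_{z_i}(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i. \tag{2.1}
$$

The labels are independent, with $P(z_i=k)=\pi_k>0$. The numbers $n_i$ are not random, and $n_0=\min_i n_i$.

Let $B(x)=(B_1(x),\dots,B_p(x))^T$ be the B-spline basis of order $q$ with knots $0=\kappa_0<\dots<\kappa_{m+1}=1$, so that $p=m+q$. Let $\mathcal S$ be its span, and let $\mathbf B_i$ be the matrix with rows $B(x_{ij})^T$. Write $D=\Delta_d^T\Delta_d$, where $\Delta_d$ takes differences of order $d$. The subject-wise penalized spline [9, 19] is

$$
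\tilde\beta_i\in\arg\min_{b\in\mathbf R^p}\big\{\|\mathbf y_i-\mathbf B_ib\|_2^2+\lambda\, b^TDb\big\},\qquad \tilde f_i=B(\cdot)^T\tilde\beta_i, \tag{2.2}
$$

with a nonrandom $\lambda\ge0$. If the minimizer is not unique, any measurable choice from the subject's data may be used.

We call a procedure *coefficient-based* if it sees the data only through $\tilde\beta_1,\dots,\tilde\beta_n$. It may use the $n_i$ and any model parameter. The error $\mathrm{Err}(\hat z)$ of a labeling is the number of misclassified subjects, minimized over permutations of $\{1,\dots,K\}$.

For a single subject with $r$ visits we drop the index $i$, and write $P_k$ for the law of its data in subgroup $k$. Define

$$
e^{\rm sm}_{kl}(r)=\inf_{E}\big\{P_k(\tilde\beta\notin E)+P_l(\tilde\beta\in E)\big\},
$$

where $E$ ranges over Borel sets. Define $e^{\rm raw}_{kl}(r)$ in the same way, with the pairs $(x_j,y_j)_{j\le r}$ in place of $\tilde\beta$.

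## 3. Methodology and theory

### 3.1. A kernel rule for smoothed profiles

A fitted curve can be badly wrong on a short interval that happens to contain few visits. A good rule should not let such an interval dominate. For a function $u$ on $[0,1]$, put

$$
M(u)=\int_0^1\exp\Big\{-\frac{u(x)^2}{2\sigma^2}\Big\}\,d\mu(x).
$$

The similarity $M(g-h)$ is known in signal processing as correntropy [14]. Here it arises as the large deviation rate of (2.2). We also use the bounded metric $\mathrm{dist}(g,h)=\int_0^1\min\{|g-h|,1\}\,dx$.

**Algorithm 1** (given $K$, $\sigma$ and $\mu$).

1. Choose medoids [13] $c_1,\dots,c_K$ among the $\tilde f_i$ to minimize $\sum_i\min_k\mathrm{dist}(\tilde f_i,c_k)$.
2. Set $\hat z_i=\arg\max_kM(\tilde f_i-c_k)$.
3. (Optional; uses the raw data.) Divide $[0,1]$ into $\min\{n_0,\lceil\log n\rceil\}$ equal bins. On each bin, let $\hat f_k$ be the median of the $y_{i1}$ with $\hat z_i=k$ and $x_{i1}$ in the bin. Reassign subject $i$ to $\arg\min_k\sum_j\{y_{ij}-\hat f_k(x_{ij})\}^2$.

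Steps 1 and 2 are coefficient-based. Step 3 is a refinement of the familiar Lloyd type [8], and provides the benchmark.

### 3.2. Asymptotic properties

We use the following conditions. Only $n$, the $n_i$, the knots and $\lambda$ vary in the limit.

(C1). The visit times are independent of each other and of the labels. Their common law $\mu$ has a density on $[0,1]$ bounded away from zero and infinity.

(C2). The errors are independent $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the times and labels.

(C3). The curves $f_1,\dots,f_K$, $K\ge2$, are continuous and distinct.

(C4). The orders $q\ge2$ and $1\le d<p$ are fixed. The ratio of the longest to the shortest knot interval is bounded. Boundary knots are repeated, or are continued outside $[0,1]$ with spacing at most the longest interval.

(C5). $n_0\to\infty$, $p=o(n_0)$ and $\lambda=o(n_0/p)$. In addition, either (a) $m\to\infty$, or (b) the knots are fixed and all $f_k\in\mathcal S$.

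The condition on $p$ is the one imposed in [19]. When $m\to\infty$, the condition on $\lambda$ follows from their requirement $\gamma_d<1$. Let $\mathcal C=C[0,1]$ in case (a) and $\mathcal C=\mathcal S$ in case (b). In case (a), let $Tg\in\mathbf R^p$ list the values of $g$ at one point of $[0,1]$ in the support of each $B_l$. In case (b), let $Tg$ be the coefficient vector of $g$.

We first describe the rare values of the fitted spline.

**Lemma 3.1.** *Assume (C1)–(C5), and let $g\in\mathcal C$ and $\gamma>0$. For every sufficiently small fixed $\delta>0$, all large $n_0$, all $r\ge n_0$ and every Borel set $E$,*

$$
P_k(\tilde\beta\in E)\ge e^{-\gamma r}M(g-f_k)^r\,U_g(E),
$$

*where $U_g$ is the uniform law on the cube $Tg+[-\delta,\delta]^p$.*

**Lemma 3.2.** *Assume (C1)–(C5), and let $\rho\in(0,1)$ and $\gamma>0$. For all large $n_0$ and all $r\ge n_0$,*

$$
P_k\{M(\tilde f-f_k)\le\rho\}\le(\rho+\gamma)^r.
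$$

Thus the fitted curve resembles $g$ with probability about $M(g-f_k)^r$, rather than with a Gaussian probability. Large deviations of kernel regression estimators are studied in [15]. The two lemmas concern the whole coefficient vector in growing dimension, and the first applies to every measurable decision rule. Both are proved in Appendix A.1.

For $k\ne l$, write $a_{kl}=(f_l-f_k)/\sigma$ and define

$$
I^{\rm raw}_{kl}=-\log\int e^{-a_{kl}^2/8}\,d\mu,\qquad
I^{\rm sm}_{kl}=-\log\,\sup_{g\in\mathcal C}\min\{M(g-f_k),M(g-f_l)\}. \tag{3.1}
$$

**Theorem 3.1.** *Under (C1)–(C5), uniformly in $r\ge n_0$,*

$$
e^{\rm raw}_{kl}(r)=\exp\{-r(I^{\rm raw}_{kl}+o(1))\},\qquad e^{\rm sm}_{kl}(r)=\exp\{-r(I^{\rm sm}_{kl}+o(1))\},
$$

*and $0<I^{\rm sm}_{kl}\le I^{\rm raw}_{kl}$. In case (C5a),*

$$
I^{\rm sm}_{kl}=-\log\int\psi(a_{kl})\,d\mu,\qquad \psi(a)=\max_{t\in\mathbf R}\frac{e^{-t^2/2}+e^{-(t-a)^2/2}}2. \tag{3.2}
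$$

*In that case $I^{\rm sm}_{kl}<\log2$, and*

$$
I^{\rm sm}_{kl}=I^{\rm raw}_{kl}\quad\text{if and only if}\quad\max_x|f_k(x)-f_l(x)|\le2\sigma.
$$

The raw exponent is the usual Chernoff information, and $2\sigma$ is the classical boundary for unimodality of an equal normal mixture [3].

The ceiling $\log2$ has a simple explanation. Split $[0,1]$ into two sets of equal probability. With probability about $2^{-r}$, nearly all visits of a subject from subgroup $k$ fall in the first set. A few unusual responses then suffice to make its fitted curve follow $f_l$ on the second set. A subject from subgroup $l$ with the opposite visit pattern produces the same curve. The raw data show which part of the curve is well supported, but the coefficients do not.

The loss is due to the unbalanced design. With common fixed visit times, a nonsingular Gram matrix and curves in $\mathcal S$, the vector $\tilde\beta$ is sufficient. The proof of Theorem 3.1 is in Appendix A.2.

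We now turn to clustering with unknown curves. Let $I^{\rm sm}$ and $I^{\rm raw}$ be the minima of (3.1) over pairs, and put $\Lambda(t)=\sum_{i=1}^ne^{-tn_i}$.

**Theorem 3.2.** *Assume (C1)–(C5), let $n\to\infty$, and fix $\gamma>0$.*

*(i) Steps 1–2 of Algorithm 1 give $\mathrm{Err}\le\Lambda(I^{\rm sm}-\gamma)$ with probability tending to one.*

*(ii) If $\Lambda(I^{\rm sm}+\gamma)\ge1$ for all large $n$, then every coefficient-based procedure has $\mathrm{Err}>\Lambda(I^{\rm sm}+\gamma)$ with probability tending to one.*

*(iii) With $I^{\rm raw}$ in place of $I^{\rm sm}$, statement (i) holds for Steps 1–3, and statement (ii) holds for all procedures.*

**Corollary 3.1** (Exact recovery)**.** *Under the conditions of Theorem 3.2, let $n_i=r$ for all $i$, with $r/\log n\to s\in(0,\infty)$. Recovery of all memberships with probability tending to one is possible from the coefficients if $sI^{\rm sm}>1$, and impossible if $sI^{\rm sm}<1$. For the raw data the same holds with $I^{\rm raw}$. In case (C5a), and for any $n_i\le\log_2n$, every coefficient-based procedure recovers all memberships with probability tending to zero.*

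If any two curves agree only on a null set, then $I^{\rm raw}\to\infty$ as $\sigma\to0$. The factor by which smoothing first increases the required number of visits is therefore unbounded. The proofs are in Appendix A.3.

The usual second stages do much worse than Algorithm 1. Say that a labeling has *degree $\nu$* if $\hat z_i$ is the smallest index maximizing $R_k(\tilde\beta_i)$, where $R_1,\dots,R_K$ are polynomials of degree at most $\nu$. The polynomials may depend on the data, and even on the true labels. Nearest-center assignment has degree one. The most probable component of a Gaussian mixture with arbitrary nonsingular covariances has degree two.

**Theorem 3.3.** *Assume (C1)–(C4) and (C5a), with $n\to\infty$ and $\max_in_i=O(\log n)$. Fix $\nu\ge1$ and $\gamma>0$. With probability tending to one, every labeling of degree $\nu$ has $\mathrm{Err}\ge n^{1-\gamma}$.*

Theorem 3.3 covers both two-stage competitors in [19], with the correct $K$ and any method of fitting. It holds for every $\sigma$ and every constant in $O(\log n)$. In particular, it holds when Steps 1–2 make no mistakes on the same coefficient vectors. The proof is in Appendix A.4.

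### 3.3. Knots, smoothers and missed appointments

Formula (3.1) shows that, among spline spaces containing the curves, adding knots never increases the exponent. This is in line with the good performance of a single knot in [19]. A small number of knots does not remove the loss, however.

**Proposition 3.1.** *Assume (C1)–(C4) and (C5b).*

*(i) If $f_k-f_l$ is a constant of absolute value larger than $2\sigma$, then $I^{\rm sm}_{kl}<I^{\rm raw}_{kl}$. This includes straight-line fits.*

*(ii) If $m\ge q$, then for every $\sigma$ and every $1\le j\le m-q+1$,*

$$
I^{\rm sm}_{kl}\le-\log\min\{\mu[0,\kappa_j],\ \mu[\kappa_{j+q-1},1]\}.
$$

With far more knots than visits, the situation reverses.

**Theorem 3.4.** *Assume (C1)–(C4), and let $r\to\infty$ and $m/r\to\infty$, with any $\lambda>0$. Then $e^{\rm sm}_{kl}(r)=\exp\{-r(I^{\rm raw}_{kl}+o(1))\}$.*

The exponent is thus not monotone in the number of knots. The reason is that the vector $\lambda D\tilde\beta$ now reveals almost every visit time and response exactly. A rule that reads them off depends on fine details of the fit. The next result shows that fixed rules cannot beat (3.2), whichever consistent smoother is used.

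**Proposition 3.2.** *Assume (C1)–(C3). Let $\hat f_r$ be an estimator from $r$ visits that is consistent in $L_1[0,1]$ for every continuous curve and every design satisfying (C1). For every closed set $\mathcal A\subset L_1[0,1]$ not depending on $r$,*

$$
\liminf_{r\to\infty}\frac1r\log\{P_k(\hat f_r\notin\mathcal A)+P_l(\hat f_r\in\mathcal A)\}\ge\log\int\psi(a_{kl})\,d\mu.
$$

Finally, imbalance often comes from missed appointments on a common schedule.

**Proposition 3.3.** *Replace (C1) by the assumption that each of the times $1/r,\dots,r/r$ is kept independently with probability $\alpha\in(0,1)$. Assume (C2)–(C4) and (C5a) with $n_0=r$. Put $\ell(t)=-\log(1-\alpha+\alpha e^{-t^2/2})$. Then the two error formulas of Theorem 3.1 hold with*

$$
I^{\rm raw}_{kl}=\int_0^1\ell(a_{kl}/2)\,dx,\qquad I^{\rm sm}_{kl}=\int_0^1\min_t\frac{\ell(t)+\ell(t-a_{kl})}2\,dx.
$$

*The ratio $I^{\rm sm}_{kl}/I^{\rm raw}_{kl}$ lies in $[1/2,1]$ and tends to $1/2$ as $\sigma\to0$.*

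For this design, smoothing first costs at most a factor of two, and that factor is approached at low noise for every attendance rate. The results of this subsection are proved in Appendices A.5 and A.6.

## 4. A numerical illustration

For two parallel curves at distance $a\sigma$, the exponents under (C1) and (C5a) do not depend on $\mu$. Table 1 evaluates them. Its last two columns give the critical number of visits as a multiple of $\log n$.

**Table 1.** *Exponents and exact recovery thresholds for two parallel curves.*

| $a$ | $I^{\rm raw}$ | $I^{\rm sm}$ | $1/I^{\rm raw}$ | $1/I^{\rm sm}$ |
|---|---|---|---|---|
| 2 | 0.50 | 0.50 | 2.00 | 2.00 |
| 3 | 1.13 | 0.68 | 0.89 | 1.47 |
| 3.75 | 1.76 | 0.69 | 0.57 | 1.44 |
| 6 | 4.50 | 0.69 | 0.22 | 1.44 |

The simulations of [19] include the curves $-1.5x$ and $1.5-1.5x$ with $\sigma=0.4$, for which $a=3.75$. Under random visit times, smoothing first multiplies the required number of visits for this pair by about $2.5$. For uniform times and any fixed spline space, taking $g=0$ in (3.1) gives $I^{\rm sm}\le1.10$, still well below $1.76$. These are limiting values, and are not predictions for the ten-visit design of that study.

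## 5. Discussion

Under the conditions above, the weakness of two-stage clustering has two sources. Polynomial decision boundaries react too strongly to poorly observed parts of a curve, and Algorithm 1 repairs this within the two-stage approach. When two curves are somewhere more than $2\sigma$ apart, the coefficients themselves also lose information about that pair. Repairing this loss requires going back to the visit times.

The pairwise-grouping criterion of [19] uses $\mathbf B_i^T\mathbf B_i$ as well as $\tilde\beta_i$, so the coefficient-based lower bounds do not apply to it. We have not shown that its minimizer attains $I^{\rm raw}$. By Theorem 3.2, a single reassignment from the raw data does.

Our results concern exponential rates, a nonrandom penalty and independent errors. We do not treat correlated errors, or a number of knots proportional to the number of visits. The latter case lies between Theorems 3.1 and 3.4 and includes common rules of thumb, so it would be of particular interest.

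## Appendix A: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$, $r$, $p$ or $\lambda$. All $o(\cdot)$ terms are uniform in $r\ge n_0$. For a function $u$, write $h_u=\exp(-u^2/2\sigma^2)$ and $\|u\|_x^2=\sum_{j\le r}u(x_j)^2$. Note that

$$
|h_u-h_v|\le\min\{1,|u-v|/\sigma\}. \tag{A.1}
$$

We use three standard facts about B-splines [6].

(B1). They are nonnegative and sum to one on $[0,1]$. On $(\kappa_j,\kappa_{j+1})$, exactly $B_{j+1},\dots,B_{j+q}$ are positive. We call these indices *active* there.

(B2). There are numbers $\xi_l$ with $x=\sum_l\xi_lB_l(x)$ on $[0,1]$.

(B3). If $l$ is active on a knot interval $J$, then $|b_l|\le C\sup_J|B(\cdot)^Tb|$. This follows from the de Boor–Fix formula, Markov's inequality for polynomials and (C4).

In both cases of (C5), $T$ is linear. For fixed $g\in\mathcal C$ we have $\|Tg\|_\infty\le C$ and $\|B(\cdot)^TTg-g\|_\infty\to0$. Also, $0\preceq D\preceq4^dI$.

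### A.1. Proofs of Lemmas 3.1–3.2

*Proof of Lemma 3.1.* Put $u=g-f_k$ and $W=\|u\|_\infty$, and fix a small $\eta>0$. We first reserve a small fraction of the visits to control the Gram matrix $G=\mathbf B^T\mathbf B$.

Divide each knot interval into $2q$ equal parts, and call every second part a cell. There are $N=q(m+1)\le qp$ cells, each of probability at least $c/N$, where $c\le1$. Let $t=\lfloor\eta r/N\rfloor$ and $r_0=tN\le\eta r$. By (C5), $t\to\infty$. Let $A$ be the event that each cell contains exactly $t$ of the first $r_0$ visits. Since $r_0!\ge(r_0/e)^{r_0}$ and $t!\le t^t$,

$$
P(A)\ge\frac{r_0!}{(t!)^N}\Big(\frac cN\Big)^{r_0}\ge(c/e)^{r_0}.
$$

Take one point from each of the $q$ cells of a knot interval $J$. These points are at least $|J|/(2q)$ apart. By Lagrange interpolation, the sum of the squared values of a spline at them is at least $c$ times its squared supremum on $J$. On $A$, each $J$ contains $t$ disjoint sets of this kind. Summing over $J$ and using (B3) gives $G\succeq ctI$ on $A$.

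Condition on a design in $A$. Put $H=G+\lambda D$ and $\mathbf f=(f_k(x_j))_j$. Since $H\tilde\beta=\mathbf B^T\mathbf y$ is $N(\mathbf B^T\mathbf f,\sigma^2G)$, the density of $\tilde\beta$ at $b$ is

$$
\frac{\det H}{(2\pi\sigma^2)^{p/2}(\det G)^{1/2}}\exp\Big\{-\frac1{2\sigma^2}\big\|G^{-1/2}\{\mathbf B^T(\mathbf Bb-\mathbf f)+\lambda Db\}\big\|_2^2\Big\}.
$$

As $\det H\ge\det G$, the leading factor is at least $(ct/2\pi\sigma^2)^{p/2}$. This exceeds $(2\delta)^{-p}$ for large $n_0$.

Now let $b\in Tg+[-\delta,\delta]^p$. The matrix $G^{-1/2}\mathbf B^T$ has operator norm one, and (B1) gives $\|\mathbf Bb-\mathbf f\|_2\le\|u\|_x+(\delta+o(1))\sqrt r$. Moreover,

$$
\lambda\|G^{-1/2}Db\|_2\le C\lambda\sqrt{p/t}\le C\lambda p/\sqrt{\eta r}=o(\sqrt r).
$$

For large $n_0$, the squared norm in the exponent is therefore at most $\|u\|_x^2+4\delta(W+\delta)r$. Integrating over $b$ and over the design, we obtain

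$$
P_k(\tilde\beta\in E)\ge U_g(E)\,e^{-2\delta(W+\delta)r/\sigma^2}\,\mathbb E\Big[1_A\prod_{j\le r}h_u(x_j)\Big].
$$

The last $r-r_0$ visits are independent of $A$. Hence the expectation is at least

$$
P(A)\,e^{-r_0W^2/2\sigma^2}M(u)^{r-r_0}\ge e^{-C\eta r}M(u)^r.
$$

Choosing $\eta$ and $\delta$ small completes the proof. □

*Proof of Lemma 3.2.* Let $b_0=Tf_k$, $s_0=B(\cdot)^Tb_0$ and $u=\tilde f-s_0\in\mathcal S$. Every minimizer in (2.2) satisfies

$$
\mathbf B^T(\mathbf y-\mathbf B\tilde\beta)=\lambda D\tilde\beta. \tag{A.2}
$$

Multiply by $(\tilde\beta-b_0)^T$ and use $(\tilde\beta-b_0)^TD\tilde\beta\ge-b_0^TDb_0/4$. With $\Pi$ the projection onto the column space of $\mathbf B$, this gives

$$
\|u\|_x^2\le\|u\|_x\big(\|\Pi\boldsymbol\varepsilon\|_2+\|f_k-s_0\|_x\big)+\lambda b_0^TDb_0/4.
$$

Since $\lambda b_0^TDb_0\le C\lambda p=o(r)$, we have $\|u\|_x\le\|\Pi\boldsymbol\varepsilon\|_2+o(\sqrt r)$, with a nonrandom remainder.

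Fix $\theta\in(0,1)$, and fix $\eta>0$ with $1/\eta$ an integer. Define

$$
\mathcal U=\{v\in\mathcal S:M(v)\le\rho+\eta\},\qquad Z=\inf_{v\in\mathcal U}\|v\|_x^2/\sigma^2.
$$

The variable $Z$ depends only on the design. By (A.1), the event in the lemma implies $u\in\mathcal U$ for large $n_0$. It therefore implies $\|\Pi\boldsymbol\varepsilon\|_2^2/\sigma^2\ge\theta Z-o(r)$.

Given the design, the left side is chi-squared with at most $p$ degrees of freedom. It exceeds $w$ with probability at most $(1-\theta)^{-p/2}e^{-\theta w/2}$. Using $p=o(r)$ and Jensen's inequality,

$$
P_k\{M(\tilde f-f_k)\le\rho\}\le e^{o(r)}\,\mathbb Ee^{-\theta^2Z/2}\le e^{o(r)}\Big\{\mathbb E\sup_{v\in\mathcal U}\prod_jh_v(x_j)\Big\}^{\theta^2}. \tag{A.3}
$$

For $v\in\mathcal S$, the function $h_v$ is continuous, takes values in $[0,1]$, and has at most $2q$ monotone pieces on each knot interval. Its total variation is thus at most $2qp$.

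Partition $[0,1]$ into $L=2qp/\eta$ intervals of equal $\mu$-measure. On each, replace $h_v$ by its supremum rounded up to a multiple of $\eta$. The resulting step function $\bar h\ge h_v$ satisfies $\int(\bar h-h_v)\,d\mu\le2\eta$. At most $(1+1/\eta)^L=e^{o(r)}$ step functions arise in this way, and for $v\in\mathcal U$ each satisfies

$$
\mathbb E\prod_j\bar h(x_j)\le(\rho+3\eta)^r.
$$

Hence (A.3) is at most $e^{o(r)}(\rho+3\eta)^{\theta^2r}$. Take $\eta$ small and $\theta$ close to one. □

### A.2. Proof of Theorem 3.1

*Proof.* Write $a=a_{kl}$ and $\bar f=(f_k+f_l)/2$. Given the design, the smallest sum of error probabilities for the raw data is $2\Phi(-w)$, where $w=\|a\|_x/2\le C\sqrt r$. It lies between $ce^{-w^2/2-w}$ and $e^{-w^2/2}$. Since $\mathbb Ee^{-w^2/2}=\exp(-rI^{\rm raw}_{kl})$, the first formula follows.

For $g\in\mathcal C$, apply Lemma 3.1 to $P_k$ and $P_l$ with the same cube. As $U_g(E^c)+U_g(E)=1$,

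$$
e^{\rm sm}_{kl}(r)\ge e^{-\gamma r}\min\{M(g-f_k),M(g-f_l)\}^r.
$$

Optimizing over $g$ gives the lower bound.

For the upper bound, choose whichever of $M(\tilde f-f_k)$ and $M(\tilde f-f_l)$ is larger. Since $\tilde f\in\mathcal C$, an error under $P_k$ implies $M(\tilde f-f_k)\le\exp(-I^{\rm sm}_{kl})$. The same holds under $P_l$. Lemma 3.2 applies because, for every $g$,

$$
\min\{M(g-f_k),M(g-f_l)\}\le\tfrac12\{M(g-f_k)+M(g-f_l)\}\le\int\psi(a)\,d\mu<1. \tag{A.4}
$$

This also shows $I^{\rm sm}_{kl}>0$. The choice $g=\bar f$ shows $I^{\rm sm}_{kl}\le I^{\rm raw}_{kl}$.

To prove (3.2), substitute $t=a/2+v$ to get

$$
\psi(a)=e^{-a^2/8}\max_ve^{-v^2/2}\cosh(av/2). \tag{A.5}
$$

Let $v(a)\in[0,|a|/2]$ be the largest maximizer, which is a measurable function of $a$. Let $\omega_N$ equal $+1$ and $-1$ on alternate intervals of length $1/N$, and put $g_N=\bar f+\sigma v(a)\omega_N$. For a bounded function $\chi$ not depending on $N$,

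$$
h_{g_N-f_k}=\psi(a)+\omega_N\chi,\qquad h_{g_N-f_l}=\psi(a)-\omega_N\chi.
$$

Since $\int\omega_N\chi\,d\mu\to0$, both $M(g_N-f_k)$ and $M(g_N-f_l)$ tend to $\int\psi(a)\,d\mu$. By (A.1), each $g_N$ can be replaced by a continuous approximation in $L_1$. Together with (A.4), this proves (3.2).

Taking $t=0$ gives $\psi>1/2$, so $I^{\rm sm}_{kl}<\log2$. If $|a|\le2$, the inequality $\cosh w\le e^{w^2/2}$ shows that the maximum in (A.5) equals one. If $|a|>2$, the function being maximized is $1+(a^2/4-1)v^2/2+O(v^4)$, so the maximum exceeds one. The last assertion follows because $a$ is continuous and $\mu$ has a positive density. □

### A.3. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Put $\pi_0=\min_k\pi_k$. We repeatedly use

$$
\Lambda(t+\gamma/2)\le e^{-\gamma n_0/2}\Lambda(t). \tag{A.6}
$$

(i) By (C1) and the Cauchy–Schwarz inequality, $1-M(g-h)\ge c\,\mathrm{dist}(g,h)^2$. Lemma 3.2 therefore gives

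$$
\zeta=n^{-1}\sum_i\mathrm{dist}(\tilde f_i,f_{z_i})\to0\quad\text{in probability}.
$$

With probability tending to one, each subgroup has at least $\pi_0n/2$ members. It then has a member within $2\zeta/\pi_0$ of its curve. Using these members as medoids shows that the minimum in Step 1 is at most $n(1+2/\pi_0)\zeta$. Summing the triangle inequality over subgroup $k$ gives

$$
\frac{\pi_0}2\min_l\mathrm{dist}(f_k,c_l)\le(2+2/\pi_0)\zeta.
$$

The curves are distinct, so after relabeling $\mathrm{dist}(c_k,f_k)\to0$ in probability for every $k$. By (A.1), $M(g-c_k)-M(g-f_k)\to0$ in probability, uniformly in $g$.

Fix $\eta>0$. With probability tending to one, every subject misassigned in Step 2 satisfies $M(\tilde f_i-f_{z_i})\le M(\tilde f_i-f_l)+\eta$ for some $l\ne z_i$. By (3.1), it then satisfies

$$
M(\tilde f_i-f_{z_i})\le e^{-I^{\rm sm}}+\eta.
$$

For small $\eta$, Lemma 3.2 bounds the expected number of such subjects by $\Lambda(I^{\rm sm}-\gamma/2)$. Markov's inequality and (A.6) prove (i).

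(ii) Given all the coefficient vectors, the labels are independent. Let $e_i$ be one minus the largest posterior probability for $z_i$. The $e_i$ are independent, and $\mathbb Ee_i$ is the Bayes error. By Theorem 3.1, for large $n$,

$$
\mathbb Ee_i\ge\pi_0\max_{k\ne l}e^{\rm sm}_{kl}(n_i)\ge\exp\{-n_i(I^{\rm sm}+\gamma/2)\}.
$$

Fix a procedure and a permutation of its labels, and let $V$ count the errors. Conditionally on the coefficients and any randomization, $V$ is a sum of independent indicators with means at least $e_i$. Hence

$$
\mathbb Ee^{-V}\le\prod_i(1-\mathbb Ee_i/2)\le\exp\{-\Lambda(I^{\rm sm}+\gamma/2)/2\}.
$$

A union bound over permutations gives

$$
P\{\mathrm{Err}\le\Lambda(I^{\rm sm}+\gamma)\}\le K!\exp\{\Lambda(I^{\rm sm}+\gamma)-\Lambda(I^{\rm sm}+\gamma/2)/2\}.
$$

This tends to zero by (A.6).

(iii) The proof of (ii) applies to the raw data without change. For the upper bound, let $L$ be the number of bins and fix $\eta\in(0,1)$.

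By Hoeffding's inequality and $L\le\lceil\log n\rceil$, the following holds with probability tending to one, for all bins and subgroups. At least $cn/L$ members of the subgroup have their first visit in the bin. Among them, the proportions with $\varepsilon_{i1}>\eta/2$ and with $\varepsilon_{i1}<-\eta/2$ are each at most $1/2-c_\eta$, for some $c_\eta>0$.

By (i), Step 2 makes at most $ne^{-cn_0}=o(n/L)$ errors with probability tending to one. These are too few to raise either proportion to $1/2$. Uniform continuity of the curves then gives $\max_k\|\hat f_k-f_k\|_\infty\le\eta$ with probability tending to one.

Let

$$
Y_{kl}(x,y)=\frac{(y-f_k(x))^2-(y-f_l(x))^2}{2\sigma^2}
$$

be the log-likelihood ratio of one visit. It satisfies $\mathbb E_ke^{Y_{kl}/2}=\exp(-I^{\rm raw}_{kl})$. On the preceding event, moving a subject of subgroup $k$ to subgroup $l$ requires

$$
\sum_j\{Y_{kl}(x_{ij},y_{ij})+C\eta(1+|\varepsilon_{ij}|)\}\ge0.
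$$

This has probability at most $[\mathbb E_k\exp\{Y_{kl}/2+C\eta(1+|\varepsilon|)/2\}]^{n_i}$. The base tends to $\exp(-I^{\rm raw}_{kl})$ as $\eta\to0$. Sum over $l$ and $i$, and conclude as in (i). □

*Proof of Corollary 3.1.* If $n_i=r$, then $\Lambda(t)=n^{1-st+o(1)}$. Apply Theorem 3.2 with a small $\gamma$. For the last statement, choose $\gamma$ with $I^{\rm sm}+\gamma<\log2$. Then $\Lambda(I^{\rm sm}+\gamma)\ge\sum_i2^{-n_i}\ge1$. □

### A.4. Proof of Theorem 3.3

We first find two finite sets that no polynomial of degree $\nu$ can separate. Let $\Sigma$ be the set of vectors in $\mathbf R^L$ with at most $\nu$ nonzero coordinates, and let $\mathbf 1=(1,\dots,1)^T$.

**Lemma A.1.** *There are nonempty finite sets $\Sigma_1\subset\Sigma$ and $\Sigma_2\subset\mathbf 1+\Sigma$ such that the only polynomial $R$ of degree at most $\nu$ with $R\ge0$ on $\Sigma_1$ and $R\le0$ on $\Sigma_2$ is zero.*

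*Proof.* Suppose $R\ge0$ on $\Sigma$ and $R\le0$ on $\mathbf 1+\Sigma$. If $R$ is constant, it is zero. Otherwise, let $R^*$ be its leading homogeneous part, of degree $\nu'\ge1$. For $t\in\Sigma$, both $w^{-\nu'}R(wt)$ and $w^{-\nu'}R(\mathbf 1+wt)$ tend to $R^*(t)$ as $w\to\infty$. Hence $R^*=0$ on $\Sigma$. Each monomial of $R^*$ involves at most $\nu$ coordinates, so $R^*=0$, a contradiction.

It follows that the open sets $\{R:R(t)<0\}$, $t\in\Sigma$, and $\{R:R(t)>0\}$, $t\in\mathbf 1+\Sigma$, cover the unit sphere of the space of such polynomials. Take a finite subcover, and add points if needed to make both sets nonempty. □

*Proof of Theorem 3.3.* Let $n_i\le C_0\log n$, and fix $\eta>0$ with $2\eta C_0<\min\{\gamma,1/2\}$. Let $\phi_1,\dots,\phi_L$ be continuous hat functions that sum to one, each supported on an interval of length at most $3/L$. For $t\in\mathbf R^L$, define

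$$
g_t=f_1+(f_2-f_1)\sum_{j=1}^Lt_j\phi_j.
$$

For $t\in\Sigma$, $g_t=f_1$ outside a set of measure at most $C\nu/L$. For $t\in\mathbf 1+\Sigma$, the same holds with $f_2$. Fix $L$ so large that $M(g_t-f_1)\ge e^{-\eta}$ on $\Sigma$ and $M(g_t-f_2)\ge e^{-\eta}$ on $\mathbf 1+\Sigma$. Take $\Sigma_1,\Sigma_2$ from Lemma A.1, and put $J=|\Sigma_1|+|\Sigma_2|$. Choose one $\delta$ for which Lemma 3.1, with tolerance $\eta$, holds for these finitely many functions $g_t$.

Let $\mathcal E$ be the class of sets $\{R\ge0\}$ and $\{R>0\}$, where $R$ is a polynomial on $\mathbf R^p$ of degree at most $\nu$. Fix $E\in\mathcal E$ and $w\in[-\delta,\delta]^p$. The map $t\mapsto R(Tg_t+w)$ is a polynomial of degree at most $\nu$. By Lemma A.1, we cannot have both $Tg_t+w\in E$ for all $t\in\Sigma_1$ and $Tg_t+w\notin E$ for all $t\in\Sigma_2$. Indeed, one of these two sets of inequalities is strict. Averaging over $w$ gives

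$$
\sum_{t\in\Sigma_1}U_{g_t}(E^c)+\sum_{t\in\Sigma_2}U_{g_t}(E)\ge1.
$$

One term is at least $1/J$. Lemma 3.1 then yields, uniformly in $E\in\mathcal E$,

$$
P_1(\tilde\beta\notin E)+P_2(\tilde\beta\in E)\ge e^{-2\eta r}/J.
$$

Define

$$
V(E)=\#\{i:z_i=1,\ \tilde\beta_i\notin E\}+\#\{i:z_i=2,\ \tilde\beta_i\in E\}.
$$

We have shown that $\mathbb EV(E)\ge cn^{1-2\eta C_0}$ for every $E\in\mathcal E$.

The polynomials form a linear space of dimension at most $v=(p+1)^\nu$. Thus $\mathcal E$ cuts out at most $2(n+1)^v$ subsets of any $n$ points. Symmetrization, which needs only independence of the subjects, gives the Vapnik–Chervonenkis bound [7, Chapters 3–4]

$$
\mathbb E\sup_{E\in\mathcal E}|V(E)-\mathbb EV(E)|\le C\sqrt{nv\log n}=n^{1/2+o(1)}.
$$

Here we used $p=o(\log n)$. Hence $\inf_EV(E)\ge n^{1-\gamma}$ with probability tending to one.

Finally, take a labeling of degree $\nu$ and any permutation of its labels. Let $R$ be the difference of the polynomials matched to subgroups 1 and 2. The labeling makes at least $V(E)$ errors, where $E=\{R\ge0\}$ or $E=\{R>0\}$ according to the rule for ties. □

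### A.5. Proof of Theorem 3.4

*Proof.* Since $e^{\rm sm}_{kl}\ge e^{\rm raw}_{kl}$, it suffices to construct a good test from $\tilde\beta$.

Call two visits *neighbors* if the indices of their knot intervals differ by at most $q$. Call a visit *isolated* if it has no neighbor, and let $N$ count the visits that are not isolated.

Reveal the times in the order $x_1,x_2,\dots$, and mark a visit if it has an earlier neighbor. Each visit is marked with conditional probability at most $Cr/m$. Unmarked visits are not neighbors of each other, so a marked visit has at most two unmarked neighbors. Hence $N$ is at most three times the number of marks. For fixed $\eta\in(0,1)$ and large $r$,

$$
P(N>\eta r)\le2^r(Cr/m)^{\eta r/3},
$$

which decays faster than any exponential in $r$.

Condition on a design with $N\le\eta r$ and no visit at a knot. For large $r$, there are at least $d+1$ isolated visits. We claim that all residuals are nonzero almost surely.

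If $Db=0$, then $b_l$ is a polynomial in $l$ of degree below $d$. If also $B(x_j)^Tb=0$, then by (B1) this polynomial has a real root in the range of the indices active at $x_j$. These ranges are disjoint for isolated visits. Thus $Db=0$, together with vanishing at $d$ isolated visits, forces $b=0$.

In particular, $H=\mathbf B^T\mathbf B+\lambda D$ is invertible. The residual vector is $\mathbf e=Q\mathbf y$ with $Q=I-\mathbf BH^{-1}\mathbf B^T$, and $\mathbf y^TQ\mathbf y$ is the minimum in (2.2). When $\mathbf y$ is a coordinate vector, the previous paragraph shows that this minimum is positive. So $Q_{jj}>0$, and $e_j$ is a nondegenerate normal variable. This proves the claim.

By (A.2), the observable vector $w=\lambda D\tilde\beta$ equals $\sum_je_jB(x_j)$. Consider each maximal run of nonzero entries of $w$ that has length $q$ and constant sign. With sums over the run, form the pair

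$$
x=\frac{\sum\xi_lw_l}{\sum w_l},\qquad y=\tilde f(x)+\sum w_l,
$$

and discard it if $x\notin[0,1]$. By (B1) and (B2), each isolated visit produces such a run and is recovered exactly. All other runs lie within the at most $qN$ indices active at non-isolated visits, so there are at most $N$ of them. The recovered list thus differs from the raw data by at most $N$ deletions and $N$ insertions.

Let $Y^A$ be the log-likelihood ratio $Y_{kl}$ truncated to $[-A,A]$. Decide for $l$ if the sum of $Y^A$ over the recovered list is nonnegative. Under $P_k$, an error with $N\le\eta r$ implies $\sum_jY^A(x_j,y_j)\ge-2A\eta r$. This has probability at most

$$
e^{A\eta r}\big(\mathbb E_ke^{Y^A/2}\big)^r.
$$

By dominated convergence, $\mathbb E_ke^{Y^A/2}\to\exp(-I^{\rm raw}_{kl})$ as $A\to\infty$. The error under $P_l$ is bounded in the same way. Choose $A$ large and then $\eta$ small. □

### A.6. Proofs of Propositions 3.1–3.3

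*Proof of Proposition 3.1.* (i) Let $a=a_{kl}$, $v_\theta(x)=\eta(\cos\theta+x\sin\theta)$ and $g_\theta=\bar f+\sigma v_\theta\in\mathcal S$. The difference $M(g_\theta-f_k)-M(g_\theta-f_l)$ is continuous in $\theta$, and changes sign when $\theta$ increases by $\pi$. It therefore vanishes for some $\theta$. For that $\theta$, both terms equal

$$
e^{-a^2/8}\int e^{-v_\theta^2/2}\cosh(av_\theta/2)\,d\mu.
$$

Since $|a|>2$, the integrand exceeds one almost everywhere when $\eta>0$ is small.

(ii) The indices active on $(0,\kappa_j)$ are at most $j+q-1$. Those active on $(\kappa_{j+q-1},1)$ are at least $j+q$. Hence some $g\in\mathcal S$ equals $f_k$ on the first interval and $f_l$ on the second. Use this $g$ in (3.1). □

*Proof of Proposition 3.2.* We use a change of measure in the manner of Bahadur [2]. The complement of the boundary of a closed set is open and dense. By (A.1) and the proof of (3.2), for any $\eta>0$ there is a continuous $g$ off the boundary of $\mathcal A$ with

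$$
\min\{M(g-f_k),M(g-f_l)\}\ge\int\psi(a_{kl})\,d\mu-\eta.
$$

Suppose that $g$ is interior to $\mathcal A$, and put $u=g-f_l$. Let $P^*$ be the law of the data with curve $g$ and design $h_u\,d\mu/M(u)$, which satisfies (C1). Then $P^*(\hat f_r\in\mathcal A)\to1$, and

$$
\frac{dP_l}{dP^*}=M(u)^r\exp\Big\{-\sigma^{-2}\sum_ju(x_j)(y_j-g(x_j))\Big\}.
$$

The sum is $O_p(\sqrt r)$ under $P^*$, so $P_l(\hat f_r\in\mathcal A)\ge M(u)^re^{-o(r)}$. If $g$ is exterior to $\mathcal A$, the same argument applies to $P_k(\hat f_r\notin\mathcal A)$. Let $\eta\to0$. □

*Proof of Proposition 3.3.* Redefine

$$
M(u)=\exp\int_0^1\log(1-\alpha+\alpha h_u)\,dx=\exp\Big\{-\int_0^1\ell(u/\sigma)\,dx\Big\}.
$$

This is a Lipschitz function of $h_u\in L_1$. For $0\le h\le1$,

$$
\mathbb E\prod_{j\text{ kept}}h(j/r)=\prod_{j\le r}\{1-\alpha+\alpha h(j/r)\}=\exp\Big\{r\int_0^1\log(1-\alpha+\alpha h)\,dx+o(r)\Big\}. \tag{A.7}
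$$

The last equality holds for a fixed continuous $h$. It also holds uniformly over step functions with $O(p)$ steps, for which the remainder is $O(p)$. The raw exponent follows from (A.7), as in Appendix A.2.

In the proof of Lemma 3.1, each cell contains at least $t$ scheduled times when $\eta$ is small. Specify $t$ of them in each cell, and let $A$ be the event that all of these are kept. Then $P(A)=\alpha^{r_0}$ and $G\succeq ctI$ on $A$. By (A.7), the final expectation is at least $e^{-C\eta r-o(r)}M(u)^r$.

In the proof of Lemma 3.2, use intervals of equal length. By (A.7), each step function has $\mathbb E\prod\bar h\le(\rho+C\eta)^re^{o(r)}$. The remaining steps of both proofs are unchanged. So both lemmas hold for the new $M$, and the exponent is given by the second formula in (3.1).

To evaluate it, bound the minimum in (3.1) by the geometric mean and minimize the integrand pointwise. This bound is approached by alternating rapidly between a minimizer $t$ and its reflection $a_{kl}-t$, exactly as in Appendix A.2.

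Finally, $\ell$ is nonnegative and increasing in $|t|$, so

$$
\tfrac12\ell(a/2)\le\min_t\tfrac12\{\ell(t)+\ell(t-a)\}\le\min\{\ell(a/2),\tfrac12\ell(a)\}.
$$

This gives the range of the ratio. Its limit follows by bounded convergence, because $\ell(t)\to-\log(1-\alpha)$ as $|t|\to\infty$. □
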